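# Synchronization without Periodicity in an Infinite Directed Chain of Pulse-Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

> We ask what rhythm is kept by the pulse-coupled oscillators of Vilar and Corral [arXiv:cond-mat/9807403] when their directed ring is made infinite. We assume a smooth excitatory phase response with positive slope, not too large at reset, and independent initial phases with a density bounded above and away from zero. Every finite group of units ends up firing in unison, but the common rhythm never becomes periodic. Although the units are identical and noiseless, the rhythm forgets its past exponentially fast and its phase diffuses: the number of firings up to time $t$ is asymptotically Gaussian, with variance of order $t$. For an affine response and a density that is Lipschitz on the circle, the rhythm converges to a stationary point process, faster than the free oscillation and independent of the density.

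An extended system far from equilibrium may become ordered in space, by acting in unison, and in time, by repeating itself. In populations of identical oscillators the two kinds of order are usually found together. Once all the units agree, the population behaves as one oscillator, which in the absence of noise is a perfect clock.

This is what happens in the classical models of cardiac pacemaker cells and fireflies, whose units interact through instantaneous pulses [1]. Mirollo and Strogatz gave conditions under which all-to-all coupling leads to a synchronous periodic state [2]. Vilar and Corral found the same conditions for a directed ring [3]. They showed that a unit which is once made to fire by its neighbor is *captured*, and fires with that neighbor ever after. Their simulations display domains of captured units that grow until one of them fills the ring. From then on the population beats with the period of an isolated unit.

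Later work has provided synchronization theorems for other pulse couplings on finite cycles, chains, and trees [4], numerical evidence that lattices synchronize in a time logarithmic in their size [5], and a kinetic theory of cluster growth for global coupling [6]. On the infinite line, clustering has been proved for three-color cellular automata [7,8]. In the firefly automaton, neighbors disagree with a probability of order $t^{-1/2}$ [8], so a given site is disturbed less and less often and recovers its free period. Diffusion of a collective phase has been observed in finite deterministic ensembles, with a diffusion constant that vanishes as the ensemble grows [9]. To our knowledge, the rhythm inside the growing domains of Ref. [3] has not been studied.

In this Letter we show that on the infinite directed chain this rhythm stays random forever. Domain walls become exponentially rare, but the first unit of each domain is kicked in every cycle, and avalanches carry the effect across the whole domain at once. The mechanism that produces order in space thereby prevents order in time.

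The model has one unit at each site $i\in\mathbb Z$. Its phase $\phi_i$ grows at unit speed, and on reaching $1$ the unit fires and is reset to $0$. A firing of $i$ acts on its right neighbor by
$$\phi_{i+1}\to h(\phi_{i+1}),\qquad h(\phi)=\phi+\Delta(\phi),$$
and the neighbor fires at once if the result is at least $1$. A unit ignores pulses at the instant of its own firing. Throughout we assume
$$\Delta\in C^2[0,1],\qquad \Delta'>0,\qquad \varepsilon\equiv\Delta(0)\in[0,1),\qquad \varepsilon+\Delta(\varepsilon)<1. \tag{1}$$
The last condition says that two pulses in immediate succession cannot take a unit from reset to threshold. Put
$$\phi^\star=h^{-1}(1),\qquad \tau=1-\varepsilon,\qquad \theta=\max(1/h')<1,$$
so that $\varepsilon<\phi^\star<\tau$. The initial phases $x_i$ are independent, with a common density $f$ on $(0,1)$ that is bounded above and away from zero. There is no other randomness.

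Let $S_i$ be the sequence of firing times of unit $i$, and $n_i(t)$ the number of them before $t$. Write $V(t)=\operatorname{Var}n_0(t)$. The positive constants $c,C$ depend only on $\Delta$ and $f$, and may change from line to line. We will construct the infinite chain as the common limit of long open chains and large rings, and prove three claims about it.

**(I)** *Almost surely, every finite set of units eventually fires in unison forever. For $s<t$, the joint law of the firings of a unit before $s$ and from $t$ on is within $C\theta^{(t-s)/2}$, in total variation, of the product of its marginals.*

**(II)** *For large $t$ we have $ct\le V(t)\le Ct$, and $[n_0(t)-\mathbb En_0(t)]/\sqrt{V(t)}$ converges in law to a standard Gaussian. Almost surely there is no $\nu$ for which $n_0(t)-\nu t$ stays bounded. The final lag $H_L=\lim_{t\to\infty}[n_L(t)-n_0(t)]$ is asymptotically Gaussian as $L\to\infty$, with variance of order $\ln L$.*

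**(III)** *Suppose in addition that $\Delta(\phi)=\varepsilon+\gamma\phi$ and that $f$ is Lipschitz on the circle. As $t\to\infty$, the shifted sequence $S_0-t$ converges to a stationary point process, exponentially fast in total variation on each bounded window. With time measured in units of $\tau$, the law of the limit depends only on $\gamma$. Its firing rate $\nu$ satisfies*
$$\frac{n_0(t)-\nu t}{\sqrt t}\Rightarrow\mathcal N(0,\sigma^2),\qquad \sigma^2>0,\qquad \nu\ge\frac{\gamma}{(1-\varepsilon)\ln(1+\gamma)}>1. \tag{2}$$

The proof has three parts, one for each claim. The first shows that the early firings of a unit are decided by nearby initial phases and the late firings by distant ones. The second shows that captures make the rhythm gain or lose whole cycles at a rate that does not die out. The third uses the fact that, for an affine response, the uncaptured units form a new chain of the same kind.

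We begin with a single driven unit. A *train* is a sequence $0<s_1<s_2<\cdots$ with $s_1\le1$ and all gaps $s_{j+1}-s_j$ in $[\phi^\star,1]$. It is *regular* if no gap exceeds $\tau$, and *admissible* if every gap exceeding $\tau$ ends by time $1$. Such a gap starts before $\varepsilon<\phi^\star$, so it can only be the first. Let $F_xS$ be the firing times of a unit with initial phase $x$ that is driven by $S$. Four elementary facts will be used.

First, $F_x$ maps trains to trains. Indeed, if an output gap $(t,t']$ is shorter than $\phi^\star$, it must contain two pulses, and hence a strictly shorter gap of the input. Repeating this argument around a finite ring shows that its firing sequences are trains too.

Second, $F_x$ preserves admissibility. An output gap longer than $\tau$ has no pulse in its interior, so it lies before $s_1$ or inside an input gap longer than $\tau$.

Third, captures are permanent, as found in Ref. [3]. After a common firing, the next pulse finds the unit at a phase of at least $\phi^\star$ and makes it fire again.

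Fourth, an interval shorter than $\phi^\star$ contains at most one pulse. Therefore
$$\text{a unit with phase }y\text{ just before time }u\text{ cannot fire in }[u,\,u+\phi^\star-y). \tag{3}$$

Call a unit a *$t$-survivor* if it is not captured before $t$. Any other unit shares with its driver the last firing before $t$ and all the later ones. Let $S$ be admissible, with $n$ pulses before $t$, and let $\psi_j$ be the phase of the driven unit just before $s_j$. The unit is a $t$-survivor exactly when $\psi_1,\dots,\psi_n\in(0,\phi^\star)$. It then fires once between consecutive pulses, so that
$$\psi_1=x+s_1 \bmod 1,\qquad \psi_j=h^{-1}(\psi_{j+1}+1-s_{j+1}+s_j). \tag{4}$$
Conversely, every solution of (4) in $(0,\phi^\star)$ describes a survivor. We call $\psi_n$ its *last phase*.

When $s_{j+1}-s_j\le\tau$, the map $\psi_{j+1}\mapsto\psi_j$ sends $(0,\phi^\star)$ into itself and has slope at most $\theta$. Hence the recursion has a unique infinite solution $(\zeta_j)_{j\ge2}$ in $[0,\phi^\star]$, and $\zeta_j$ depends only on $s_j,s_{j+1},\dots$. Define the weight
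$$w_t(S)=\prod_{2\le j\le n}\frac1{h'(\zeta_j)} .$$
It satisfies $w_0=1$ and
$$c\,e^{-C(t-u)}\le w_t(S)/w_u(S)\le C\theta^{t-u}\qquad(u\le t). \tag{5}$$
The following is a two-sided form of the expansion estimate of Ref. [3].

**(A)** *A unit driven by an admissible $S$ is a $t$-survivor with probability at most $Cw_t(S)$. If $S$ is regular and $n\ge1$, it is a $t$-survivor with last phase in a given set $B\subset(0,\phi^\star)$ with probability at least $c|B|\,w_t(S)$.*

By (4), the density of $\psi_n$ on the event of survival is $f(x)\prod_{j<n}1/h'(\psi_j)$ at every attainable value. For regular $S$, every value in $(0,\phi^\star)$ is attainable. Since $|\psi_j-\zeta_j|\le\theta^{n-j}$ for $2\le j\le n$ and $\ln h'$ is Lipschitz, the density lies between $cw_t(S)$ and $Cw_t(S)$. This proves (A).

Irregular inputs are easily repaired. The event $x<\phi^\star-\varepsilon$ has probability $p>0$, and on it $F_xS$ is regular, by (3). Using (A) and (5), fix $t_*>2$ such that survival to $t_*$ has probability at most $p/2$. If the unit is captured before $t_*$, then $S$ and $F_xS$ differ in a bounded number of initial firings. Consequently:

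**(B)** *With probability at least $p/2$, a unit driven by an admissible $S$ is captured before $t_*$, its train is regular, and $w_t(F_xS)\ge cw_t(S)$ for all $t$.*

Now feed an admissible input $S_0$ into the units $1,2,\dots$, so that $S_i=F_{x_i}S_{i-1}$. Let $J=J(t)$ be the first $t$-survivor, and put $W=\sum_{i\ge0}\mathbb E[\mathbf 1_{J>i}\,w_t(S_i)]$.

**(C)** *For $t\ge t_*$, the index $J$ is almost surely finite, $W\le C$, and the last phase of unit $J$ has density at least $c$ on $(0,\phi^\star)$.*

To see this, apply (B) to unit $i+1$ and (A) to unit $i+2$, and sum over $i$. The probability that $J$ is finite with last phase in $B$ is then at least $c|B|W$. Thus $W\le C$, and $J$ is finite because $w_t$ is bounded below for fixed $t$. The upper bound in (A) now gives $1\le CW$, which completes the proof of (C).

The central step toward the first claim is that a stretch of chain containing only a few survivors already hides everything upstream.

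**(D)** *For each $s>0$ there is a stopping time $R(s)$ of $x_1,x_2,\dots$, with finite mean, such that for $i\ge R(s)$ the part of $S_i$ before $s$ is the same for all input trains. For any admissible input and $t\ge s$, the expected number of $t$-survivors among $1,\dots,R(s)$ is at most $C\theta^{t-s}$.*

We say that the units $1,\dots,R(s)$ form an *$s$-screen*. To build it, put $\delta=\phi^\star/2$ and define levels $k_i$, starting from $k_0=0$. Set $k_{i+1}=k_i+1$ if the phase of unit $i+1$ just before time $k_i\delta$ is less than $\delta$, and $k_{i+1}=k_i$ otherwise. By (3) and induction, neither $k_i$ nor the part of $S_i$ before $k_i\delta$ depends on the input. Let $R(s)$ be the first $i$ with $k_i\delta\ge s$.

A unit with a regular driver $S$ has phase less than $\delta$ just before $u$ with probability at least $cw_u(S)$. There are three cases.

- If no pulse precedes $u$, this follows from the lower bound on $f$.
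- If the last pulse $s_n$ before $u$ exceeds $u-\delta$, it suffices that the unit be captured at $s_1$, which has probability at least $c$.
- If $s_n\le u-\delta$, we use (A). The time $s_n+1-h(\psi_n)$ at which a survivor is due to fire ranges over $(s_n,s_n+\tau)$, and this interval contains $(u-\delta,u)$.

Combining this with (B), we find that, given the first $i$ units and $k_i=k$, the event $k_{i+2}>k$ has probability at least $cw_{k\delta}(S_i)$. At most two values of $i$ satisfy $k_i=k<k_{i+2}$, so
$$\mathbb E\sum_{i\ge0}\mathbf 1_{k_i=k}\,w_{k\delta}(S_i)\le C.$$
The lower bound in (5) now shows that $\mathbb ER(s)$ is finite. By (A) and the upper bound in (5), the expected number of $t$-survivors in the screen is at most $C\sum_{k\delta<s}\theta^{t-k\delta}$. This proves (D).

Screens define the infinite chain, in the manner of coupling from the past [10]. Almost surely, for every $s$ and $i$ there is an $s$-screen to the left of $i$. If an arbitrary train is fed in at site $-L$, the part of $S_i$ before $s$ is therefore the same for all large $L$. The limiting trains are admissible, they form a stationary ergodic sequence, and $S_i$ depends only on $(x_j)_{j\le i}$.

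Let $\rho(t)$ be the probability that a given unit of this chain is a $t$-survivor, and let $\ell(t)=1/\rho(t)$ be the mean domain length. By (A), (B), and stationarity, $\rho(t)$ lies between two constant multiples of $\mathbb Ew_t(S_0)$. Hence $\ell(0)=1$ and
$$c\,\theta^{-(t-u)}\le\ell(t)/\ell(u)\le Ce^{C(t-u)}\qquad(u\le t). \tag{6}$$
In particular, every unit is eventually captured, and every finite set eventually fires in unison.

Next, cut the units $1,2,\dots$ into successive $s$-screens, whose lengths are independent and identically distributed. By the ergodic theorem, the number of $s$-survivors in the first $M$ screens, divided by $M$, tends almost surely to $\rho(s)\,\mathbb ER(s)$. By (D) and Fatou's lemma, this limit is at most $C$. Markov's inequality and a union bound then give
$$\mathbb P\{R(s)>L\}\le \frac{C\ell(s)}{L},\qquad \mathbb P\{\text{some unit in }1,\dots,L\text{ is a }t\text{-survivor}\}\le\frac{L}{\ell(t)} . \tag{7}$$

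Outside these two events, the part of $S_L$ before $s$ is a fixed function of $x_1,\dots,x_L$, while its part from $t$ on is that of $S_0$. These two objects are independent. Taking $L=\lceil\sqrt{\ell(s)\ell(t)}\rceil$ and using (6) proves (I).

The first bound in (7) also connects the chain with the ring formed by the units $1,\dots,N$. Unit $N$ fires at the same times before $s$ in both systems, except with probability $Ce^{Cs}/N$. A unit of a large ring thus follows the rhythm of the infinite chain up to a time $c\ln N$, with probability tending to one.

We turn to the second claim. Loss of memory does not by itself imply diffusion, since a clock with independently jittered ticks also loses memory. We must show that whole cycles are gained and lost.

We first need to know that the domains have lengths of order $\ell(t)$ whatever drives them. For any admissible input, any $K,\eta>0$, and $0<a<t$,
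$$\mathbb P\{J(t)>K\ell(t)\}\le C/K,\qquad \mathbb P\{J(t)\le\eta\ell(t)\}\le C\theta^{a}+C\eta e^{Ca}. \tag{8}$$
The first bound follows from (6), (7), and $J(t)\le R(t+3)$. The last inequality holds because a stretch without $t$-survivors transmits any change made to its input after $t$, and so cannot be a $(t+3)$-screen. For the second bound, the first $(t-a)$-screen contains a $t$-survivor with probability at most $C\theta^a$. Beyond that screen, the $(t-a)$-survivors are those of the infinite chain. Their expected number up to site $\eta\ell(t)$ is at most $\eta\ell(t)/\ell(t-a)$.

There are two ways of being captured. Consider a sequence $S=(s_j)_{j\ge0}$ with gaps in $[\phi^\star,\tau]$, driving a unit that fires at a time $t_0\in[s_0,s_1]$. The later firings are
$$t_{j+1}=\operatorname{median}\{\,s_{j+1},\ t_j+1-\Delta(s_{j+1}-t_j),\ s_{j+2}\,\}. \tag{9}$$
Denote this sequence by $\Phi_{t_0}S$. Its gaps also lie in $[\phi^\star,\tau]$. One solution of (9) is the *separatrix* $r_j(S)=s_{j+1}-\zeta_{j+1}$, which obeys
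$$r_j=G(r_{j+1},s_{j+1}),\qquad G(r,s)=s-h^{-1}(1+s-r).$$
On the strip $0\le r-s\le\tau$, both partial derivatives of $G$ are at least $c$, and $\partial_rG\le\theta$. Hence $r_j$ is a continuous nondecreasing function of $(s_{j+1},s_{j+2},\dots)$, in the product topology, and is strictly increasing in $s_{j+1}$.

Under (9), the distance $|t_j-r_j|$ grows by a factor of at least $1/\theta$ per step until capture. If $t_0<r_0$, the unit ends with $t_j=s_j$. If $t_0>r_0$, it ends with $t_j=s_{j+1}$, one cycle behind. The time to capture is bounded if $|t_0-r_0|$ is bounded below.

The next statement says that two distinct drivers have distinct separatrices, either directly or after passing through one more unit.

**(E)** *For each $K$ there is $\eta>0$ with the following property. Let $S,S'$ have gaps in $[\phi^\star,\tau]$, with $s_0=s'_0$, $s_1=s'_1$, and $\max_{j\le K}|s_j-s'_j|\ge\phi^\star/4$. Then either $|r_0(S)-r_0(S')|\ge\eta$, or $|r_0(\Phi_tS)-r_0(\Phi_tS')|\ge\eta$ for all $t$ in a subinterval of $[s_0,s_1]$ of length $\eta$.*

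With $s_0=0$ these pairs form a compact set, and the quantities involved are jointly continuous in $S,S',t$. It is therefore enough to take one pair with $r_0(S)=r_0(S')$ and to find one $t$ with $r_0(\Phi_tS)\ne r_0(\Phi_tS')$.

Let $m\ge2$ be the first index of disagreement, say with $s_m<s'_m$. Since $r_0$ is a strictly increasing function of $r_{m-1}$ for given $s_1,\dots,s_{m-1}$, we have $r_{m-1}(S)=r_{m-1}(S')$. Put
$$t_{m-1}=\min(s'_m-\phi^\star,\ s_m),$$
and iterate $G$ backward to obtain $t_{m-2},\dots,t_0=t$. Both $\Phi_tS$ and $\Phi_tS'$ begin with these $m$ values. Under $S'$ the unit is captured at $s'_m$, so $t'_j=s'_j$ for $j\ge m$. Under $S$ we have $s_m-t_{m-1}<\phi^\star$, so $t_m>s_m$, and $t_j\ge s_j$ afterward. By monotonicity,
$$r_{m-1}(\Phi_tS)>r_{m-1}(S)=r_{m-1}(S')=r_{m-1}(\Phi_tS').$$
The strict inequality passes back to index $0$, which proves (E).

We can now show that no tapering of the observation window removes the fluctuations of the count.

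**(F)** *There are constants $b,u_*,c$ with the following property. If $u\ge u_*$ and $\chi$ is a bounded measurable function of compact support that equals $1$ on $[u-1,u+b]$, then $Y(S_0)=\sum_{s\in S_0}\chi(s)$ has variance at least $c$.*

Let $k\ge5$ be a constant to be fixed, and let $J$ be the first $(u+k)$-survivor to the right of the origin. We compare the chain with the one obtained by deleting the units $1,\dots,J$. That is, we feed both $T_0=S_J$ and $T'_0=S_0$ into the units $J+1,J+2,\dots$, and call the successive outputs $T_i$ and $T'_i$. Then $T_i=S_{J+i}$. Since $J$ is a stopping time, $(T'_i)$ has the same law as $(S_i)$.

By (C), the last phase $\psi$ of unit $J$ lies in $(\phi^\star/4,3\phi^\star/4)$ with a probability bounded below independently of $u$ and $k$. Let $s$ be the last firing of $S_{J-1}$ before $u+k$, which is also a firing of $S_0$. On this event $T_0$ has a firing at $s-\psi\in(u+k-2,u+k)$, at distance at least $\phi^\star/4$ from every firing of $T'_0$.

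Let $R$ be the length of the $(u+3)$-screen that follows unit $J$. By (D), we can fix $k$ so that, with conditional probability at least $1/2$, this screen contains no $(u+k-2)$-survivor for either input. In that case $T_R$ and $T'_R$ agree before $u+3$, and the discrepancy at $s-\psi$ is still present. If we give the index $0$ to their last firing before $u$, they satisfy the hypothesis of (E) with $K=(k+1)/\phi^\star$.

Put $J_0=R$, and let $J_1<J_2<J_3$ be the indices $i$ of the next three $u$-survivors. They are the same in both chains. By (C), the first firing of each of them after its last pulse before $u$ has conditional density at least $c$ on the corresponding gap of its driver.

In the first alternative of (E), unit $J_1$ therefore fires in the middle third of the interval between the two separatrices with probability at least $c$. In the second alternative, it fires at a time $t$ in the subinterval provided by (E) with probability at least $c$. Its two trains then have separatrices at distance at least $c\eta$ in the gap containing $u$; if $t\ge u$, one application of $G$ is needed to see this. Unit $J_2$ now fires in the middle third between them with probability at least $c$.

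Altogether, there are constants $c_1>0$ and $b$, independent of $u$, for which the following event has probability at least $c_1$. One of $J_1,J_2$ is captured before $u+b$ in both chains, and falls one cycle behind in exactly one of them.

Consider $D_i=Y(T_i)-Y(T'_i)$ for $i\ge R$. The firings before $u$ cancel, so $D_i$ is constant on each of the three stretches $J_m\le i<J_{m+1}$, $m=0,1,2$. On the event just described, $D_i$ jumps by exactly $\pm1$ at $J_1$ or $J_2$, because $\chi=1$ on $[u-1,u+b]$. Thus $|D_i|\ge1/2$ throughout one of the stretches.

By (6)–(8), we can choose $\eta_1$ small and $K_1,u_*$ large so that, except with probability $c_1/2$, all three stretches are longer than $\eta_1\ell(u)$ and $J+J_3\le K_1\ell(u)$. With probability at least $c_1/2$ we then have
$$\frac{\eta_1\ell(u)}4\le\sum_{R\le i<J_3}D_i^2\le2\sum_{1\le i\le K_1\ell(u)}\Big\{[Y(S_i)-\mathbb EY]^2+[Y(T'_i)-\mathbb EY]^2\Big\}.$$
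The right side has mean at most $4K_1\ell(u)\operatorname{Var}Y$. Hence $\operatorname{Var}Y\ge c_1\eta_1/(32K_1)$, which proves (F).

To pass from (F) to diffusion we adapt an idea from the rigidity theory of point processes [11]: with fast decay of correlations, a sublinear variance would force slowly tapered counts to have small variance. Let $X_j=n_0(j+1)-n_0(j)$. These variables are bounded, so (I) gives
$$|\operatorname{Cov}(X_i,X_j)|\le C\theta^{|i-j|/2}, \tag{10}$$
and therefore $V(t)\le Ct$ for $t\ge1$. Let $\chi$ be the trapezoid on the integers that equals $1$ on $[-m,m]$ and falls linearly to $0$ at $\pm2m$, and put $Z=\sum_a\chi(a)^2$. Then
$$\sum_a\chi(i-a)\chi(j-a)=Z-\tfrac12\sum_a[\chi(i-a)-\chi(j-a)]^2=Z+O\big(|i-j|^2/m\big).$$
For integer $t$, this identity and (10) yield
$$\sum_a\operatorname{Var}\Big[\sum_{0\le j<t}\chi(j-a)X_j\Big]\le Z\,V(t)+Ct/m.$$
For $m>b+1$, statement (F) bounds the left side below by $c(t-4m-u_*-2)$, with $c$ independent of $m$. Fixing $m$ large gives $V(t)\ge ct$ for large $t$.

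The Gaussian limit follows by Bernstein's method of blocks [12]. Divide $[0,t)$ into blocks of length $t^{1/3}$ separated by corridors of length $t^{1/6}$, both rounded to integers. By (10), the total count in the corridors has variance $o(t)$. By (I), the joint law of the block counts is within $Ct\,\theta^{t^{1/6}/2}$ of a product law. Each block count is $O(t^{1/3})=o(\sqrt{V(t)})$, so Lindeberg's theorem applies.

By Chebyshev's inequality and the Borel–Cantelli lemma, $[n_0(t)-\mathbb En_0(t)]/t\to0$ almost surely along the squares. A rate $\nu$ for which $n_0(t)-\nu t$ is bounded can thus take only one, nonrandom, value. For that value the Gaussian limit gives $\mathbb P\{|n_0(t)-\nu t|\le K\}\to0$ for every $K$, so almost surely no such rate exists.

For the lag, let $t_L$ be the least integer with $\ell(t_L)\ge L$. By (6), $t_L$ is of order $\ln L$ and $\ell(t_L)$ is of order $L$. By (7), $S_L$ and $S_0$ agree from $t_L+k$ on, except with probability $C\theta^k$. Now feed the units $1,\dots,L$ with an independent copy of $S_0$. The output $\tilde S_L$ is independent of $S_0$ and has the same law. By (7) again, it agrees with $S_L$ before $t_L-k$, except with probability $C\theta^k$. Hence
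$$H_L=\tilde n_L(t_L)-n_0(t_L)+O(1)$$
in mean square. Thus $\operatorname{Var}H_L\sim2V(t_L)$, and $H_L/\sqrt{2V(t_L)}$ tends to a standard Gaussian. This completes the proof of (II).

It remains to establish the third claim. Let $\Delta(\phi)=\varepsilon+\gamma\phi$, so that $\theta=1/(1+\gamma)$ and $\phi^\star=\theta\tau$, and let $f$ be Lipschitz on the circle. Statement (C) can then be sharpened.

**(G)** *For any admissible input and $t\ge t_*$, the last phase of the first $t$-survivor is uniform on $(0,\phi^\star)$, up to an error $C\theta^t$ in total variation.*

For a driver $S$, Eq. (4) makes $\psi_2$ an affine function of $\psi_n$. Its range is an interval $I(S)\subset(0,\phi^\star)$ of length at most $C\theta^t$, which depends only on $t$ and $s_2,s_3,\dots$. The density of $\psi_n$ on the event of survival is
$$w_t(S)\,f(x)\,\mathbf 1\{\psi_2>s_2-s_1-\tau\},$$
where $x$ ranges over an arc of length at most $C\theta^t$. Call $S$ *critical* if $s_2-s_1-\tau\in I(S)$; a critical train is irregular. For noncritical $S$, the density is within $C\theta^tw_t(S)$ of a constant. Since $W\le C$, it suffices to prove
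$$\sum_{i\ge0}a_i\le C\theta^t,\qquad a_i=\mathbb E\big[\mathbf 1_{J>i}\,\mathbf 1\{S_i\text{ critical}\}\,w_t(S_i)\big]. \tag{11}$$

Condition on the first $i-1$ units, write $S_{i-1}=(s_j)$, and suppose that $S_i=(t_j)$ is irregular. Then $t_1<\varepsilon$, no pulse arrives in $(t_1,t_2)$, and the firing at $t_2\le1$ is triggered. At most one pulse arrives up to time $t_1$, so $t_2$ equals $s_1$ or $s_2$, and the two trains agree from $t_2$ on. In particular $w_t(S_i)\le w_t(S_{i-1})$.

If $t_1=s_1$, then $S_i=S_{i-1}$. This case has probability at most $1-p$, because $S_i$ is irregular. Otherwise $t_1$ equals $1-x_i$ or $s_1+1-h(x_i+s_1)$. For each of these formulas and each choice of $t_2$, criticality confines $x_i$ to an interval of length at most $C\theta^t$. Therefore
$$a_i\le(1-p)\,a_{i-1}+C\theta^t\,\mathbb E[\mathbf 1_{J>i-1}\,w_t(S_{i-1})].$$
Summing over $i$, with $a_0\le C\theta^t$ and $W\le C$, gives (11) and proves (G).

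Define the *reference chain* to be the model with $\Delta(\phi)=\gamma\phi$ and uniform initial phases, with time rescaled so that its free period is $\tau$. We mark its quantities with a hat and measure its phases in units of time. Everything proved so far applies to it. Moreover, its firings obey the same recursion (9) as ours, since $1-\Delta(\psi)=\tau-\gamma\psi$.

Fix $u\ge t_*$; almost surely no unit fires exactly at $u$. Take a $u$-survivor with last phase $\psi$, whose last pulse came at $s<u$. From time $u$ on, it fires exactly as would a reference unit with phase
$$y=(1+\gamma)\psi+u-s\pmod\tau$$
at time $u$. The other units merely copy their input. The $u$-survivors to the right of the origin thus form an open chain of reference units, started at time $u$. By (G), their first $2m$ phases $y$ can be coupled to the initial phases of the units $1,\dots,2m$ of the infinite reference chain, with a probability of failure at most $Cm\theta^u$.

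We still have to locate a fixed site $L$ in this new chain. From time $u$ on it follows the $M$th survivor, where $M$ is the number of $u$-survivors in $1,\dots,L$. Let $I_i$ indicate that unit $i$ is a $u$-survivor. By (D), the conditional mean of $I_1+\dots+I_j$ given $(x_i)_{i\le0}$ varies by at most $C$, since the survivors beyond the first $u$-screen do not depend on the input. Hence $|\operatorname{Cov}(I_0,I_1+\dots+I_j)|\le C\rho(u)$ for all $j$, and
$$\operatorname{Var}M\le C\,\mathbb EM. \tag{12}$$

Take $v$ large, let $b>0$ be the length of an observation window, and set
$$\Lambda=\hat\ell(v),\qquad m=\lceil\Lambda^{3/2}\rceil,\qquad d=\lceil\Lambda^{7/8}\rceil,\qquad L=\lceil m\ell(u)\rceil.$$
Besides the failure of the coupling, we discard three events.

- By (12), the event $|M-m|>d$ has probability at most $C\Lambda^{-1/4}$.
- By (6) and (7), the first $\lfloor m/2\rfloor$ reference units fail to contain a $(v+b)$-screen with probability at most $Ce^{Cb}\Lambda^{-1/2}$.
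- By (7), the reference chain has a $v$-survivor within distance $d$ of site $m$ with probability at most $C\Lambda^{-1/8}$.

Outside these events, $S_L-u$ agrees on $[v,v+b)$ with $\hat S_M$, and hence with $\hat S_m$. Let $\mu_t$ be the law of $(S_0-t)\cap[0,b)$. We have shown that
$$\|\mu_{u+v}-\hat\mu_v\|_{\rm TV}\le C\Lambda^{3/2}\theta^u+Ce^{Cb}\Lambda^{-1/8}.$$
By (6), there is a constant $C_1$ such that the right side is at most $Ce^{Cb-cv}$ for all $u\ge C_1v$. It follows that $\mu_t$ converges exponentially fast, and that $\hat\mu_v$ has the same limit. The limits are consistent in $b$. They are invariant under time shifts, because $t$ tends to infinity through all real values. They therefore define a stationary point process, which is that of the reference chain.

If $\nu$ is its rate, then $\mathbb EX_j=\nu+O(e^{-cj})$, so $\mathbb En_0(t)=\nu t+O(1)$. The covariances at each fixed time separation converge, and by (10) so does $V(t)/t$. Its limit $\sigma^2$ is positive by (II), which also gives the Gaussian limit in (2).

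To bound the rate, consider the reference chain with $\tau=1$. A pulse captures the phases in $[\theta,1)$ and stretches the rest linearly over the circle. Given $\hat S_0$, unit $1$ is thus a $t$-survivor with probability $\theta^{\hat n_0(t)}$, and its phase is then uniform. It fires spontaneously at the rate $\theta^{\hat n_0(t)}$, and the $j$th pulse makes it fire with probability $1-\theta^j$. Therefore
$$\mathbb E[\hat n_1(t)-\hat n_0(t)\mid\hat S_0]=\int_0^t\theta^{\hat n_0(s)}\,ds-\frac{1-\theta^{\hat n_0(t)}}{\gamma}.$$
The left side has mean zero by translation invariance. Thus $\gamma\int_0^t\hat\rho(s)\,ds=1-\hat\rho(t)$, that is,
$$\hat\rho(t)=\mathbb E\,(1+\gamma)^{-\hat n_0(t)}=e^{-\gamma t}.$$
Jensen's inequality gives $\mathbb E\hat n_0(t)\ge\gamma t/\ln(1+\gamma)$. Restoring $\tau$ yields the bound in (2) and completes the proof of (III).

As an illustration, take uniform initial phases and the values $\varepsilon=0.01$, $\gamma=0.3$ of Fig. 1 in Ref. [3], which satisfy (1). A synchronized ring of any finite size fires periodically at rate $1$. By (2), the infinite chain fires at a rate $\nu>1.15$, and the error of its count grows as $\sqrt t$. The limits of long time and large size therefore do not commute, either for the frequency or for the coherence of the rhythm.

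In summary, under the assumptions (1) and for independent initial phases with a density bounded above and away from zero, captures synchronize every finite part of an infinite directed chain without ever producing a periodic rhythm. Each unit keeps receiving the initial disorder of ever more distant regions, and this acts on the common phase as a permanent noise. For an affine response and a Lipschitz density we have also shown that the rhythm approaches a stationary law that does not depend on the density. For a nonlinear response we have proved mixing and diffusion, but not the convergence of the mean rate or of $V(t)/t$, which remains open.

---

[1] C. S. Peskin, *Mathematical Aspects of Heart Physiology* (Courant Institute, New York, 1975).

[2] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[3] J. M. G. Vilar and Á. Corral, arXiv:cond-mat/9807403.

[4] F. Núñez, Y. Wang, and F. J. Doyle III, arXiv:1403.2116; H. Gao and Y. Wang, arXiv:1903.01651.

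[5] S. R. Campbell, D. L. Wang, and C. Jayaprakash, Neural Comput. **11**, 1595 (1999).

[6] K. P. O'Keeffe, P. L. Krapivsky, and S. H. Strogatz, Phys. Rev. Lett. **115**, 064101 (2015).

[7] R. Fisch, Ann. Probab. **20**, 1528 (1992).

[8] H. Lyu and D. Sivakoff, arXiv:1706.08117.

[9] A. Pikovsky, F. Bagnoli, and S. Iubini, arXiv:2601.05963.

[10] J. G. Propp and D. B. Wilson, Random Struct. Algorithms **9**, 223 (1996).

[11] S. Ghosh and Y. Peres, Duke Math. J. **166**, 1789 (2017); S. Ghosh and J. L. Lebowitz, arXiv:1601.04216.

[12] I. A. Ibragimov and Yu. V. Linnik, *Independent and Stationary Sequences of Random Variables* (Wolters-Noordhoff, Groningen, 1971).
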